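\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}
\numberwithin{lemma}{section}
\numberwithin{theorem}{section}
\numberwithin{definition}{section}

\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\spec}{\operatorname{sp}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{Realization of Positive-Real Admittances with One Damper and No Levers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Darlington's synthesis needs only one damper but uses levers (transformers). The Bott--Duffin synthesis needs no levers but uses many dampers. This paper determines when both savings can be made at once. A rational positive-real admittance $Y$ of any degree, other than a lossless one, is realizable by a finite network of springs, inerters, and a single damper of coefficient $c$ if and only if $\operatorname{Re}Y(j\omega)\le c$ and $\operatorname{Re}(1/Y(j\omega))\le 1/c$ in the two limits $\omega\to0$ and $\omega\to\infty$. The topology is unrestricted, and the damper need not be attached to a terminal. When no such $c$ exists, either one lever or one more damper is enough. The number of inerters required with one damper and no levers cannot be bounded in terms of the degree.

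\medskip
\noindent{\em Keywords:} Passive network synthesis, mechanical network, inerter, positive-real function, Darlington synthesis, transformerless realization.
\end{abstract}

\section{INTRODUCTION}

The inerter \cite{Smi02} makes damper--spring--inerter networks the exact analogue of resistor--inductor--capacitor networks. Chen and Smith \cite{CS09} studied the admittances obtainable without levers from one damper, one inerter, and any number of springs. Chen, Wang, Zou, and Chen \cite{CWZC15,Supp} gave coefficient conditions for this class and for its subclass with at most three springs. These results rest on the realizability theory of resistive three-ports, and they concern admittances of degree at most four. The present paper keeps the single damper and the ban on levers, and removes the bound on the number of inerters.

The resulting problem lies between two classical theorems. Darlington \cite{Dar39} realized every positive-real function with at most one resistor, using transformers. Bott and Duffin \cite{BD49} dispensed with transformers, using a number of resistors that grows with the degree. The two properties cannot always be combined: a biquadratic minimum function needs two resistors \cite[Theorem~4]{Hug17}. Inductor--capacitor networks terminated in a resistor are also the subject of Fialkow's paper \cite{Fia79}, whose text could not be consulted for this work. To the author's knowledge, no necessary and sufficient condition has been given for arbitrary degree and arbitrary topology.

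All functions below are real and rational, and all networks are finite. A \emph{lever} is an ideal two-port transformer. A network \emph{realizes} $Y$ if its driving-point admittance equals $Y$ as a rational function. Write $f_*(s)=f(-s)$ and $Z=1/Y$. A nonzero positive-real function $Y$ is a \emph{reactance function} if $Y_*=-Y$, in which case springs and inerters realize it \cite{Fos24}. Otherwise it is called \emph{lossy}. Define the rational function $P_Y(x)$ by
\[
P_Y(\omega^2)=\operatorname{Re}Y(j\omega).
\]
It is finite and non-negative on $[0,\infty]$, even when $Y$ has imaginary poles. For each \emph{end} $e\in\{0,\infty\}$, put
\begin{equation}\label{eq:I}
I_e(Y)=\{c>0:\ P_Y(e)\le c,\ \ cP_Z(e)\le1\}.
\end{equation}
This interval is never empty. It is $\{Y(e)\}$ when $Y(e)$ is finite and nonzero. Only the first inequality matters at a pole of $Y$, and only the second at a zero.

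Theorem~1 states that a lossy $Y$ is realizable with one damper of coefficient $c$ and no levers if and only if $c\in I_0(Y)\cap I_\infty(Y)$. Hence one damper suffices if and only if
\begin{equation}\label{eq:main}
\max\{P_Y(0),P_Y(\infty)\}\cdot\max\{P_Z(0),P_Z(\infty)\}\le1 .
\end{equation}
For a function with no pole or zero at either end, this is just $Y(0)=Y(\infty)$. Theorem~2 gives, for every lossy $Y$, the least number of dampers when there are no levers and the least number of levers when there is one damper. Theorem~3 bounds the number of inerters from below. Section~\ref{sec:coef} compares \eqref{eq:main} with the conditions of \cite{Supp}.

Necessity in Theorem~1 follows quickly from the no-amplification property of resistive networks \cite{Tal55}. The main work is sufficiency. Its classical ingredients are Richards' transformation \cite{Ric47}, the Bott--Duffin induction, Miyata's splitting of the real part \cite{Miy55}, constant-resistance lattices and filter pairs \cite{Zob28,Nor37}, and Norton's impedance transformation. The new step is an algebra in which dampers are split and merged by lossless networks. Its cancellation law adapts an argument on catalysts that is familiar from thermodynamics and resource theories \cite{LY99,Fri17}. Standard facts on positive-real functions can be found in \cite{Gui57}.

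\section{Proof of Theorem~1}

The first stage realizes $Y$ with many dampers, all in balanced position and with prescribed behavior at the two ends (Lemma~\ref{lem:two}). The second stage merges these dampers into one (Lemma~\ref{lem:merge}).

\subsection{Preliminary Lemmas}

Let $F=\mathbb{R}(s)$. For $v\in F$, let $|v|^2$ denote the rational function of $x$ whose value at $x=\omega^2$ is $|v(j\omega)|^2$. Thus $P_Z=P_Y/|Y|^2$. The imaginary axis is understood to include $0$ and $\infty$. Recall that the poles and zeros of a positive-real function on this axis are simple. Such a pole can be removed, wholly or partly, by subtracting a reactance function, and complete removal lowers the degree.

Interconnecting multiports may violate their port conditions. To avoid this difficulty, the velocity of every node is recorded, and nodes are labeled by their velocities.

\begin{definition}
A \emph{force distribution} is a finitely supported function $F\to F$. The force $f$ at the node of velocity $v$ is written $f\delta_v$, and
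\[
[v,f]=f\,(\delta_{v/2}-\delta_{-v/2}).
\]
For force distributions $J$ and $J'$, write $J\to J'$ if $J-J'$ is a finite, possibly empty, sum of terms
\begin{equation}\label{eq:gen}
X\,(v-v')\,(\delta_v-\delta_{v'}),
\end{equation}
where $v,v'\in F$ and $X$ is a reactance function.
\end{definition}

The term \eqref{eq:gen} is the force absorbed by a branch of admittance $X$ between the nodes $v$ and $v'$. The relation $\to$ is transitive, and it is preserved by sums and positive real multiples. One has $[v,f]+[v,f']=[v,f+f']$, $[-v,-f]=[v,f]$, and
\begin{equation}\label{eq:moves}
[v,Xv]\to0,\qquad [v,X(v-v')]\to[v',X(v-v')].
\end{equation}
The first relation uses a branch $X$ between $\pm v/2$. The second uses two branches $2X$, one from $v/2$ to $v'/2$ and one from $-v/2$ to $-v'/2$.

\begin{lemma}\label{lem:sym}
A relation $J\to J'$ is preserved when all velocities and forces are multiplied by a nonzero $h\in F$. It is preserved by the substitutions $s\mapsto as$ with $a>0$ and $s\mapsto1/s$. Its direction is reversed by $s\mapsto-s$.
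\end{lemma}
\begin{IEEEproof}
These operations are additive. They send \eqref{eq:gen} to a term of the same form in which $X$ is replaced by $X$, $X(as)$, $X(1/s)$, and $-X$, respectively.
\end{IEEEproof}

\begin{definition}
A \emph{load} $L$ is a finite list of pairs $(g_i,v_i)$ with $g_i>0$ and $0\ne v_i\in F$. In a relation $\to$, it stands for $\sum_i[v_i,g_iv_i]$. It is a \emph{load of $Y$} if $[1,Y]\to L$. Its \emph{weights} are
\[
w_i=|v_i|^2\Big/\sum_m g_m|v_m|^2 ,
\]
which are bounded on $[0,\infty]$. The load has \emph{level} $\ell>0$ at the end $e$ if $\ell w_i(e)\in\{0,1\}$ for all $i$. It is \emph{covering} if, for each end $e$, some $w_i$ has no zero in $(0,\infty)\cup\{e\}$.
\end{definition}

\begin{lemma}\label{lem:net}
If $L$ is a load of a lossy $Y$, then $Y$ is realizable without levers by springs, inerters, and the dampers $g_i$. At unit port velocity, the $i$th damper joins nodes of velocities $\pm v_i/2$.
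\end{lemma}
\begin{IEEEproof}
Take one node for each velocity that occurs. Insert a lossless branch for each term \eqref{eq:gen} of $[1,Y]-L$, and the damper $g_i$ between $\pm v_i/2$. The external force needed to sustain this motion is exactly $[1,Y]$. So the network, with terminals $\pm1/2$, has a motion with port velocity $1$ and port force $Y$. By reciprocity, any other motion with port velocity $v$ and port force $f$ satisfies $f=Yv$.
\end{IEEEproof}

\begin{lemma}\label{lem:gain}
Let a network without levers realize $Y$, and let its dampers $g_i$ have relative velocities $v_i$ at unit port velocity. Then $\sum_ig_i|v_i|^2=P_Y$. For all but finitely many real $\sigma>0$,
\[
|v_i(\sigma)|\le1,\qquad g_i|v_i(\sigma)|\le Y(\sigma).
\]
For the network of Lemma~\ref{lem:net}, one even has $\sum_ig_i|v_i(\sigma)|\le Y(\sigma)$.
\end{lemma}
\begin{IEEEproof}
The identity is the balance of average power at $s=j\omega$. At $s=\sigma$, every element has a positive admittance. Components not containing the terminals have no relative motion and can be ignored. By the maximum principle, all remaining node velocities lie between those of the terminals, so $|v_i(\sigma)|\le1$.

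For a real $\tau$, consider the elements joining a node of velocity greater than $\tau$ to a node of velocity at most $\tau$. Their forces have the same direction and add up to $Y(\sigma)$ or to $0$. Every damper with $v_i(\sigma)\neq0$ lies in such a cut. In the network of Lemma~\ref{lem:net}, all of these dampers lie in the cut $\tau=0$.
\end{IEEEproof}

\begin{lemma}\label{lem:inherit}
Let $Y$, $Y_1$, and $Y_2$ be lossy.
\begin{enumerate}
\item If $Y-Y_1$ or $1/Y-1/Y_1$ is a reactance function or zero, then every load of $Y_1$ gives a load of $Y$ with the same weights.
\item Suppose that $Y=Y_1+Y_2$ and that $\varphi_m=P_{Y_m}/P_Y$ has no zero in $(0,\infty)$ for $m=1,2$. If $L_m$ is a covering load of $Y_m$, then the union of $L_1$ and $L_2$ is a covering load of $Y$. It has level $\ell$ at $e$ provided that $L_m$ has level $\varphi_m(e)\ell$ at $e$ whenever $\varphi_m(e)>0$.
\end{enumerate}
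\end{lemma}
\begin{IEEEproof}
In Part~1, \eqref{eq:moves} gives $[1,Y]\to[h,hY_1]$ with $h=1$ or $h=Y/Y_1$. Multiplying all velocities of a load by $h$ leaves its weights unchanged. In Part~2, the weights of $L_m$ are multiplied by $\varphi_m$, and $\varphi_1(e)+\varphi_2(e)=1$.
\end{IEEEproof}

For a lossy $Y$ and $k>0$, put
\[
y=Y(k),\qquad R=\frac{kY-sy}{ky-sY}.
\]
Richards' theorem \cite{Ric47} states that $R$ is positive-real and that $\deg R\le\deg Y$. Direct calculation gives $Y=Y^-+Y^+$, where
\begin{equation}\label{eq:split}
\begin{split}
Y^-&=\Big(\frac{s}{ky}+\frac1{yR}\Big)^{-1}=\frac{k^2Y-ksy}{k^2-s^2},\\
Y^+&=\Big(\frac{k}{ys}+\frac Ry\Big)^{-1}=\frac{ksy-s^2Y}{k^2-s^2},
\end{split}
\end{equation}
and
\begin{equation}\label{eq:parts}
P_{Y^-}=\frac{k^2P_Y}{k^2+x},\qquad P_{Y^+}=\frac{xP_Y}{k^2+x},\qquad
P_{yR}=\frac{y^2(k^2+x)}{|ky-sY|^2}\,P_Y .
\end{equation}
In particular, $Y^-$, $Y^+$, $yR$, and $y/R$ are lossy, and Lemma~\ref{lem:inherit} applies to this splitting.

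\begin{lemma}\label{lem:exist}
Every lossy $Y$ has a covering load. If $Y(e)$ is finite and nonzero, then every load of $Y$ has level $Y(e)$ at $e$.
\end{lemma}
\begin{IEEEproof}
The first statement follows the Bott--Duffin induction on the degree. A constant $Y$ has the load $(Y,1)$. For a non-constant $Y$ there are three cases.

\emph{Case 1: $Y$ has a pole or zero on the imaginary axis.} Remove the corresponding pole of $Y$ or $Z$, and apply the induction hypothesis and Lemma~\ref{lem:inherit}.

\emph{Case 2: it has neither, and $\min P_Y=0$.} Then $Y(j\omega_0)=j\beta$ for some $0<\omega_0<\infty$ and real $\beta\ne0$. Since $Y(0)$ and $Y(\infty)$ are finite and positive, there is $k>0$ with $Y(k)/k=\beta/\omega_0$ if $\beta>0$, or with $kY(k)=-\omega_0\beta$ if $\beta<0$. Then $R$ has a zero or a pole at $j\omega_0$. Case~1 applies to $yR$ and $y/R$, and \eqref{eq:split} gives a covering load of $Y$.

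\emph{Case 3: it has neither, and $g=\min P_Y>0$.} The function $Y-g$ is lossy and falls under Case~1 or Case~2. Adjoin $(g,1)$ to one of its loads. The new weight is $1/P_Y$, which has no zero on $[0,\infty]$.

For the second statement, let $\sigma\to e$ in Lemma~\ref{lem:gain}. This gives $|v_i(e)|\le1$ and
\[
\sum_ig_i|v_i(e)|\le Y(e)=\sum_ig_iv_i(e)^2 .
\]
Hence $Y(e)w_i(e)=v_i(e)^2\in\{0,1\}$.
\end{IEEEproof}

\subsection{Lemmas on the Choice of Levels}

\begin{lemma}\label{lem:one}
If $Y$ is lossy and $\ell\in I_e(Y)$, then $Y$ has a covering load with level $\ell$ at $e$.
\end{lemma}
\begin{IEEEproof}
By the substitution $s\mapsto1/s$, assume $e=0$. A \emph{step} replaces $Y$ either by a function $Y_1$ as in Part~1 of Lemma~\ref{lem:inherit}, or by $yR$ for some $k>0$. If the new function has a covering load with level $\ell$ at $0$, then so does $Y$. For a step of the second kind, this holds because $P_{Y^+}/P_Y$ vanishes at $0$, so any covering load of $Y^+$ may be used. By Lemma~\ref{lem:exist}, it is therefore enough to reach, in finitely many steps, a function whose value at $0$ is $\ell$.

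No step is needed if $Y(0)$ is finite and nonzero. Taking reciprocals turns steps into steps, and $\ell\in I_0(Y)$ if and only if $1/\ell\in I_0(1/Y)$. So one may assume that $Y=\kappa/s+Y'$, where $\kappa>0$ and $Y'$ is a lossy function without a pole at $0$. The proof is by induction on the order $r\ge0$ to which $P_Y$ vanishes at $x=0$.

\emph{The case $r=0$.} Here $\ell\ge Y'(0)>0$. First pass to $\eta/s+Y'$ with $0\le\eta\le\kappa$, and then to the function $yR$ formed from it. By \eqref{eq:parts},
\[
P_{yR}(0)=Y'(0)\Big(1+\frac{\eta}{kY'(k)}\Big)^2 .
\]
Since $kY'(k)\to0$ as $k\to0$, one can choose $k$ and $\eta$ so that this equals $\ell$. Removing any pole at $0$ leaves a function with value $\ell$ there.

\emph{The case $r=1$.} Now $Y'=bs-\gamma s^2+O(s^3)$ with $b,\gamma>0$. Put $d=ky-\kappa=bk^2-\gamma k^3+O(k^4)$. The identity $syR=y^2(k^2-s^2)/(ky-sY)-ky$ and \eqref{eq:parts} give
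\[
yR=\frac{ky\kappa}{ds}+b_1s+O(s^2),\qquad P_{yR}=\gamma_1x+O(x^2),
\]
where $b_1=y^2(bk^2-d)/d^2$ and $\gamma_1=\gamma k^2y^2/d^2$. Let $Y_1$ be $yR$ with its pole at $0$ removed. Then $1/Y_1$ has a pole at $0$, and as $k\to0$,
\[
P_{1/Y_1}(0)=\frac{\gamma_1}{b_1^2}=\frac{b^2k^2}{\kappa^2\gamma}\,(1+O(k)).
\]
For small $k$, one has $1/\ell\in I_0(1/Y_1)$, and the case $r=0$ applies to $1/Y_1$.

\emph{The case $r\ge2$.} The function $1/Y'$ has a pole at $0$, and $P_{1/Y'}=P_Y/|Y'|^2$ vanishes to order $r-1\ge1$. Thus $I_0(1/Y')=(0,\infty)$, and the induction hypothesis applies.
\end{IEEEproof}

\begin{lemma}\label{lem:two}
Let $Y$ be lossy, $\ell_0\in I_0(Y)$, and $\ell_\infty\in I_\infty(Y)$. Then $Y$ has a covering load with level $\ell_0$ at $0$ and level $\ell_\infty$ at $\infty$.
\end{lemma}
\begin{IEEEproof}
Let $\kappa_0/s+\kappa_\infty s$ and $\rho_0/s+\rho_\infty s$ be the polar parts of $Y$ and $Z$ at the ends, where zero coefficients are allowed. Write $\bar e$ for the end opposite to $e$.

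\emph{Part 1.} Assume first that
\begin{equation}\label{eq:slack}
P_Y(e)\le\ell_e(1-\kappa_e\rho_{\bar e})^2,\qquad e=0,\infty .
\end{equation}
Write $Z=\rho_0/s+\rho_\infty s+Z'$, and put
\[
\tilde Z=\eta_0/s+\eta_\infty s+Z',\qquad \tilde Y=1/\tilde Z .
\]
Here $\eta_e=0$ if $\rho_e=0$ or $\ell_eP_Z(e)=1$. Otherwise, $\eta_e\in(0,\rho_e]$ is small. By Lemma~\ref{lem:inherit}, it suffices to treat $\tilde Y$.

Split $\tilde Y$ by \eqref{eq:split} with $k=1$. By Lemmas~\ref{lem:inherit} and \ref{lem:one}, it is enough that $\ell_0\in I_0(\tilde Y^-)$ and $\ell_\infty\in I_\infty(\tilde Y^+)$. The ratio $\tilde Y^-/\tilde Y$ tends to $1-\eta_0/\tilde Z(1)$ at $0$, and $\tilde Y^+/\tilde Y$ tends to $1-\eta_\infty/\tilde Z(1)$ at $\infty$. Since $P_{\tilde Z}=P_Z$, the required conditions are
\begin{equation}\label{eq:need}
P_{\tilde Y}(e)\le\ell_e,\qquad \ell_eP_Z(e)\le\big(1-\eta_e/\tilde Z(1)\big)^2,\qquad e=0,\infty .
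\end{equation}
The second inequality holds by the choice of $\eta_e$, because $\tilde Z(1)\ge Z'(1)>0$. For the first, there are three possibilities.
\begin{itemize}
\item If $\eta_e>0$, then $P_{\tilde Y}(e)=0$.
\item If $\eta_e=0$ and $Z'(e)>0$, then $P_{\tilde Y}(e)=1/Z'(e)=\ell_e$.
\item Otherwise $Z(e)=0$. Then $\tilde Z/Z$ tends at $e$ to $1-\kappa_e(\rho_{\bar e}-\eta_{\bar e})\ge1-\kappa_e\rho_{\bar e}$. The last number is the limit of $Z'/Z$, so it is positive. The inequality follows from $P_{\tilde Y}=P_Y|Z/\tilde Z|^2$ and \eqref{eq:slack}.
\end{itemize}

\emph{Part 2.} Condition \eqref{eq:slack} can fail only if $Y$ has a pole at one end and a zero at the other. By symmetry, let $\kappa_0>0$ and $\rho_\infty>0$. Split $Y$ by \eqref{eq:split} with $k=1$, and note that $y=Y(1)>\kappa_0$. For $0<\theta\le\kappa_0/y$, put
\[
Y_1=\Big(Y^--\frac{\theta y}{s}\Big)+(1-\theta)Y^+,\qquad
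Y_2=\theta\Big(Y^++\frac ys\Big)=\theta\,\frac{y-s^3Y}{s-s^3}.
\]
Both functions are lossy, because $Y^-$ has residue $\kappa_0$ at $0$. Their sum is $Y$, and $P_{Y_2}/P_Y=\theta x/(1+x)$. Moreover, $Y_2/Y\to\theta$ at $\infty$. Hence
\[
I_\infty(Y_1)=(1-\theta)I_\infty(Y),\qquad I_\infty(Y_2)=\theta I_\infty(Y).
\]
Lemma~\ref{lem:one} gives a covering load of $Y_2$ with level $\theta\ell_\infty$ at $\infty$.

The function $Y_1$ has residue $\kappa_0-\theta y$ at $0$, and $P_{Y_1}(0)=P_Y(0)$. The polar coefficient of $1/Y_1$ at $\infty$ is $\rho_\infty/(1-\theta)$, which stays bounded for $\theta\le\kappa_0/y$. If $\ell_0=P_Y(0)$, take $\theta=\kappa_0/y$, so that $Y_1(0)=\ell_0$. If $\ell_0>P_Y(0)$, take $\theta$ slightly smaller than $\kappa_0/y$. In either case, $\ell_0\in I_0(Y_1)$, and $Y_1$ satisfies \eqref{eq:slack} for the levels $\ell_0$ and $(1-\theta)\ell_\infty$. Part~1 and Lemma~\ref{lem:inherit} complete the proof.
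\end{IEEEproof}

\subsection{Lemmas on the Merging of Dampers}

Let $U$ be the multiplicative group of nonzero rational functions of $x$ that are non-negative for $x>0$. By spectral factorization, its members are exactly the functions $|v|^2$ with $0\ne v\in F$. Let $\cA$ be the real group algebra of $U$. It has the basis $\br u$, $u\in U$, with $\br u\br{u'}=\br{uu'}$ and $\br1=1$. Let $\cA_+$ consist of the elements with non-negative coefficients, and put $t=\br x$. The \emph{spectrum} of a load is
\[
\spec L=\sum_ig_i\br{|v_i|^2}\in\cA_+ .
\]
For a positive number $\lambda\neq1$, the elements $\lambda$ and $\br\lambda$ are different. The first is a damper $\lambda$ at unit velocity, and the second is a unit damper at velocity $\sqrt\lambda$. A lever would exchange them. The purpose of the next lemmas is to make this exchange without one.

\begin{lemma}\label{lem:phase}
If $\spec L=\spec L'$, then $L\to BL'$ for some $B\in F$ with $|B|^2=1$. Here $BL'$ is $L'$ with all velocities multiplied by $B$.
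\end{lemma}
\begin{IEEEproof}
Call $h_*/h$ an \emph{all-pass} if the polynomial $h$ has all its zeros in $\operatorname{Re}s<0$. Let such an $h$ be non-constant, with even part $m$ and odd part $n$, so that $m/n$ is a reactance function. Put $H=h_*/h$. Apply \eqref{eq:moves} with $X=gm/(2n)$ and $v'=Hv$, and again with $X=gn/(2m)$ and $v'=-Hv$. The sum is the constant-resistance lattice
\begin{equation}\label{eq:lattice}
[v,gv]\to[Hv,gmv/h]+[-Hv,gnv/h]=[Hv,gHv].
\end{equation}

After splitting dampers into parallel parts, one may assume that $L$ and $L'$ consist of pairs $(g_i,v_i)$ and $(g_i,v_i')$ with $|v_i|^2=|v_i'|^2$. Each $v_i'/v_i$ has the form $\pm H_i/H_i'$ with all-passes $H_i$ and $H_i'$. Take $B=\prod_iH_i'$. Then each $Bv_i'/v_i$ is an all-pass up to sign, and \eqref{eq:lattice} applies.
\end{IEEEproof}

\begin{definition}
For $A,A'\in\cA_+$, write $A\sim A'$ if there are loads $L\to L'$ with $\spec L=A$ and $\spec L'=A'$.
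\end{definition}

This relation is symmetric by the reversal in Lemma~\ref{lem:sym}, since $|v_*|^2=|v|^2$. It is transitive by Lemmas~\ref{lem:phase} and \ref{lem:sym}. So it is an equivalence relation. By Lemma~\ref{lem:sym}, it is compatible with sums and products in $\cA_+$, and with the substitutions $x\mapsto\mu x$ for $\mu>0$ and $x\mapsto1/x$.

Let $m$ be an even and $n$ an odd polynomial such that $m/n$ is a reactance function, and let $h=m+n$. Then \eqref{eq:moves} gives $[h,h]=[h,m]+[h,n]\to[m,m]+[n,n]$. The choices $(m,n)=(1,\sqrt a\,s)$ and $(1+as^2,\sqrt\beta\,s)$ yield, for $a,\beta>0$,
\begin{align}
\br{1+ax}&\sim1+\br at,\label{eq:lin}\\
\br{(1-ax)^2+\beta x}&\sim\br{(1-ax)^2}+\br\beta t.\label{eq:quad}
\end{align}
In particular, $1+t\sim\br{1+x}$. A common factor $1+t$ can therefore be canceled from a relation $\sim$, by multiplying with $\br{1/(1+x)}$.

\begin{definition}
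For $A,E\in\cA_+$, write $A\preceq E$ if $A+C\sim\gamma E$ for some $C\in\cA_+$ and $\gamma>0$. An element of $\cA$ is \emph{$E$-bounded} if it equals $A-A'$ with $A,A'\preceq E$. For $\alpha,\alpha'\in\cA$, write $\alpha\equiv\alpha'\pmod E$ if
\[
\alpha-\alpha'=A-A'\quad\text{for some }A,A'\preceq E\text{ with }A+E\sim A'+E .
\]
\end{definition}

Thus $E$ is a catalyst: it enables an exchange and is recovered afterwards. The relation $\preceq$ is transitive, is compatible with sums and products, and depends only on the classes under $\sim$. A common factor $1+t$ can be canceled from it as well.

\begin{lemma}\label{lem:cancel}
Let $A,A',C,E,E'\in\cA_+$.
\begin{enumerate}
\item If $A+C\sim A'+C$ and $C\preceq E$, then $A+E\sim A'+E$.
\item The elements $\alpha\equiv0\pmod E$ form a linear subspace of $\cA$. For such an $\alpha$, one has $\alpha\equiv0\pmod{E'}$ if $E\preceq E'$, and $\alpha\alpha'\equiv0\pmod{EE'}$ if $\alpha'$ is $E'$-bounded.
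\item If $A\equiv A'\pmod E$, then $A+E\sim A'+E$. Conversely, if $A+E\sim A'+E$ and $A'\preceq E$, then $A\preceq E$ and $A\equiv A'\pmod E$.
\item If $A\equiv A'\pmod E$, $E\preceq A$, and $E\preceq A'$, then $A\sim A'$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) Using the hypothesis $N$ times gives $NA+C\sim NA'+C$, so $A+C/N\sim A'+C/N$. For large $N$, one has $E\sim C/N+C'$ with $C'\in\cA_+$. Add $C'$ to both sides.

2) Add the defining relations, or multiply them by a positive number or by an element $D\preceq E'$. Then use Part~1 to adjust the catalyst. Negatives are covered by the symmetry of $\sim$.

3) Let $A-A'=A_1-A_1'$ as in the definition, and put $C=A_1'+E\preceq E$. Then $A+C=A'+A_1+E\sim A'+C$, and Part~1 applies. For the converse, $A\preceq A'+E\preceq E$.

4) Parts~3 and 1 give $A+A\sim A'+A$ and $A+A'\sim A'+A'$. Hence $2A\sim2A'$, and one multiplies by $1/2$.
\end{IEEEproof}

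\begin{lemma}\label{lem:bounded}
Let $Y$ be lossy with no pole on the imaginary axis. If $A$ and $A'$ are the spectra of two loads of $Y$, then $A,A'\preceq1$ and $A\equiv A'\pmod1$.
\end{lemma}
\begin{IEEEproof}
For $\gamma>\max P_Y$, the function $\gamma-Y$ is lossy. Let $C$ be the spectrum of one of its loads. Since $[1,\gamma]=[1,Y]+[1,\gamma-Y]$, one obtains $A+C\sim\gamma\sim A'+C$. Therefore $A+\gamma\sim A+A'+C\sim A'+\gamma$, and Lemma~\ref{lem:cancel} applies.
\end{IEEEproof}

\begin{lemma}\label{lem:lever}
For every $\lambda>0$, one has $\br\lambda t\equiv\lambda t\pmod{(1+t)^2}$. In particular, $\br\lambda t\preceq(1+t)^2$.
\end{lemma}
\begin{IEEEproof}
It is enough to prove either of the congruences
\begin{equation}\label{eq:cubic}
\br\lambda t\equiv\lambda t,\qquad \br\lambda t^2\equiv\lambda t^2\qquad\pmod{(1+t)^3}.
\end{equation}
Indeed, the substitution $x\mapsto1/x$ followed by multiplication with $t^3$ interchanges them. Their sum gives
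\[
\br\lambda t(1+t)+(1+t)^3\sim\lambda t(1+t)+(1+t)^3 .
\]
Cancel $1+t$ and apply Part~3 of Lemma~\ref{lem:cancel}.

\emph{The range $\lambda\le4$.} Write $\lambda=4n^2$ with $0<n\le1$, and put $\varepsilon=n/4$. Let $Y$ be the series connection of a unit inerter and
\[
Y_1=1+\frac1{2s}+\frac1{2(s+2)}.
\]
Then
\[
Y=\frac{s(s^2+3s+1)}{(s+1)^3},\qquad \frac{Y}{Y_1}=\frac{s^2(s+2)}{(s+1)^3}.
\]
For $\nu\in\{n,1/2\}$, connect a spring of stiffness $2\varepsilon/\nu$ in series with the parallel connection of a damper $\varepsilon/\nu^2$ and a spring of stiffness $2\varepsilon(1-\nu)/\nu^2$. The last spring is omitted if $\nu=1$. At unit velocity of this branch, the damper has velocity $2\nu/(s+2)$. The admittance of the branch is
\[
\frac{2\varepsilon(1-\nu)}{\nu s}+\frac{2\varepsilon}{s+2}.
\]
Since $2\varepsilon(1-\nu)/\nu\le1/2$, the function $Y_1$ is the sum of this admittance, a non-negative multiple of $1/s$, and the lossy function $1+(1/2-2\varepsilon)/(s+2)$. The last function does not depend on $\nu$, so the same load of it can be used for both values of $\nu$. Hence $Y$ has loads with the spectra
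\[
\frac{\varepsilon}{\nu^2}\Big\langle\frac{4\nu^2x^2}{(1+x)^3}\Big\rangle+C,\qquad \nu\in\{n,1/2\},
\]
with a common $C$. By Lemma~\ref{lem:bounded}, their difference is congruent to zero modulo $1$. Multiplying it by $(n^2/\varepsilon)\br{(1+x)^3}$ gives the second congruence in \eqref{eq:cubic}.

\emph{Doubling.} Suppose that the lemma holds for $\lambda$. The substitution $x\mapsto2x$ gives
\[
\br{2\lambda}t\equiv\lambda\br2t\pmod{1+2\br2t+\br4t^2}.
\]
The lemma is already known for the values $2$ and $4$. Hence this modulus is $\preceq(1+t)^3$, and $\br2t\equiv2t\pmod{(1+t)^3}$. So the first congruence in \eqref{eq:cubic} holds for $2\lambda$. Repeating this step covers all $\lambda>0$.
\end{IEEEproof}

\begin{lemma}\label{lem:frame}
Let $d_1<d<d_2$ be integers, let $a,b,\lambda>0$, and put $E=\br at^{d_1}+\br bt^{d_2}$. Then $\br\lambda t^d\preceq E$ and $\br\lambda t^d\equiv\lambda t^d\pmod E$.
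\end{lemma}
\begin{IEEEproof}
First let $E=1+t^N$ and $0<d<N$. Every power $t^0,\dots,t^{2N}$ occurs in $(1+t)^NE$ with a positive coefficient, so $(1+t)^{2N}\preceq(1+t)^NE$. Cancellation gives $(1+t)^N\preceq E$, and hence $t^{d-1}(1+t)^2\preceq E$. Both claims now follow from Lemma~\ref{lem:lever}.

In general, apply this case with $N=d_2-d_1$ and the exponent $d-d_1$. Substitute $x\mapsto\mu x$, where $\mu^N=b/a$, and multiply by $\br at^{d_1}$. With $\rho=a\mu^{d-d_1}$, the result is that $\br{\lambda\rho}t^d\preceq E$ and $\br{\lambda\rho}t^d\equiv\lambda\br\rho t^d\pmod E$ for all $\lambda>0$. The choice $\lambda=1/\rho$ shows that $\br\rho t^d\equiv\rho t^d$. Thus $\br{\lambda\rho}t^d\equiv\lambda\rho t^d$ for all $\lambda>0$.
\end{IEEEproof}

Let $u\in U$ be a polynomial with lowest term $ax^{d_1}$, highest term $bx^{d_2}$, and intermediate coefficients $u_d$. Then $a,b>0$. Define
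\[
\partial u=\br at^{d_1}+\br bt^{d_2},\qquad
\hat u=\br at^{d_1}+\sum_{d_1<d<d_2}u_dt^d+\br bt^{d_2},
\]
except that $\hat u=\br u$ when $u$ is a monomial. By Lemma~\ref{lem:frame}, $\hat u$ is $\partial u$-bounded.

\begin{lemma}\label{lem:poly}
For every polynomial $u\in U$, one has $\br u\preceq\partial u$ and $\br u\equiv\hat u\pmod{\partial u}$. If $u$ has no zero in $(0,\infty)$, then also $\partial u\preceq\br u$.
\end{lemma}
\begin{IEEEproof}
\emph{Products.} Suppose that the lemma holds for $u$ and $p$, and let $E=\partial(up)$. The product $\partial u\,\partial p$ contains the terms of $E$. Each of its other terms either repeats one of them or has an exponent strictly between theirs. So $E\preceq\partial u\,\partial p\preceq E$ by Lemma~\ref{lem:frame}, which proves the two order statements for $up$. Next,
\[
\br{up}-\hat u\hat p=(\br u-\hat u)\br p+\hat u(\br p-\hat p)\equiv0\pmod E .
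\]
The extreme terms of $\hat u\hat p$ and $\widehat{up}$ agree. In every other term, Lemma~\ref{lem:frame} allows a factor $\br\lambda$ to be replaced by $\lambda$. Hence $\hat u\hat p\equiv\widehat{up}\pmod E$.

\emph{Factors.} Every polynomial in $U$ is a product of a monomial and factors of the forms
\[
1+ax,\qquad Q=(1-ax)^2+\beta x\qquad(a>0,\ \beta\ge0),
\]
where $\beta=0$ occurs only for positive zeros. Monomials are immediate, and $1+ax$ is covered by \eqref{eq:lin}.

For $Q$, let $E=\partial Q=1+\br{a^2}t^2$. By \eqref{eq:lin}, \eqref{eq:quad}, and Lemma~\ref{lem:frame},
\[
\br{(1-ax)^2}+\br{4a}t\sim\br{(1+ax)^2}\sim1+2\br at+\br{a^2}t^2\preceq E .
\]
Therefore $\br{(1-ax)^2}\preceq E$ and $\br{(1-ax)^2}\equiv1-2at+\br{a^2}t^2\pmod E$. For $\beta>0$, a second use of \eqref{eq:quad} and Lemma~\ref{lem:frame} gives $\br Q\preceq E$ and $\br Q\equiv\hat Q\pmod E$.

It remains to show that $E\preceq\br Q$ when $\beta>0$. Put $h=as^2+\sqrt\beta\,s+1$, so that $|h|^2=Q$. Connect a unit spring in series with the parallel connection of an inerter $a$ and a damper $\sqrt\beta$. The admittance is $(as+\sqrt\beta)/h$, and the damper has velocity $1/h$. Interchanging the spring and the inerter gives the admittance $as(1+\sqrt\beta\,s)/h$ and the velocity $as^2/h$. Lemma~\ref{lem:bounded} yields $\br{1/Q}\preceq1$ and $\br{a^2x^2/Q}\preceq1$. Multiply these by $\br Q$ and add them.
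\end{IEEEproof}

\begin{lemma}\label{lem:merge}
If a covering load $L$ has level $c$ at both ends, then $L\to[v,cv]$ for some nonzero $v\in F$.
\end{lemma}
\begin{IEEEproof}
Let $p$ be the least common denominator of the weights $w_i$. It has no zero in $[0,\infty)$, and it is taken positive there. The polynomials $p_i=cw_ip$ belong to $U$ and satisfy
\begin{equation}\label{eq:sum}
\sum_ig_ip_i=cp .
\end{equation}
Let $a$ be the constant term and $bx^N$ the highest term of $p$. By the level conditions, $\deg p_i\le N$, the constant term of $p_i$ is $0$ or $a$, and its coefficient of $x^N$ is $0$ or $b$. The claim is that $A:=\sum_ig_i\br{p_i}\sim c\br p$. If $N=0$, then every $p_i$ equals $p$ and the claim is clear.

Let $N\ge1$ and $E=\partial p=\br a+\br bt^N$. By Lemma~\ref{lem:frame}, $\partial p_i\preceq E$ for all $i$. By \eqref{eq:sum}, the $g_i$ for which $p_i(0)=a$ add up to $c$, and so do those for which $\deg p_i=N$. Thus $\sum_ig_i\hat p_i$ and $c\hat p$ have identical terms in $t^0$ and $t^N$. Their intermediate terms are congruent modulo $E$ by \eqref{eq:sum} and Lemma~\ref{lem:frame}. Lemma~\ref{lem:poly} now gives
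\[
A\equiv\sum_ig_i\hat p_i\equiv c\hat p\equiv c\br p\pmod E .
\]
The same lemma gives $E\preceq c\br p$. Since $L$ is covering, some $p_i$ has constant term $a$ and no positive zero, and some $p_m$ has highest term $bx^N$ and no positive zero. Hence $E\preceq\partial p_i+\partial p_m\preceq A$. Part~4 of Lemma~\ref{lem:cancel} proves the claim.

Put $P=\sum_ig_i|v_i|^2$. Multiplying the claim by $\br{P/(cp)}$ gives $\spec L\sim c\br{P/c}$. So there are loads $L_1\to L_2$ with these two spectra. Choose $v_0$ with $|v_0|^2=P/c$. Two uses of Lemma~\ref{lem:phase} give $L\to BL_1\to BL_2\to[B'v_0,cB'v_0]$ for some $B$ and $B'$ with $|B|^2=|B'|^2=1$.
\end{IEEEproof}

\subsection{Main Proof}

\textit{Theorem~1:}
Let $Y$ be a lossy positive-real function and let $c>0$. Then $Y$ is realizable by springs, inerters, and exactly one damper of coefficient $c$, without levers, if and only if
\[
\max\{P_Y(0),P_Y(\infty)\}\le c\quad\text{and}\quad\max\{P_Z(0),P_Z(\infty)\}\le1/c .
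\]
Such a $c$ exists if and only if \eqref{eq:main} holds.

\begin{IEEEproof}
\textit{Necessity.} Let $v$ be the relative velocity of the damper at unit port velocity. By Lemma~\ref{lem:gain}, the rational functions $v$ and $cv/Y$ have modulus at most $1$ on the positive real axis, and hence at both ends. The same lemma gives $P_Y=c|v|^2$, and so $cP_Z=|cv/Y|^2$. Evaluating at $0$ and $\infty$ gives the inequalities.

\textit{Sufficiency.} The inequalities say that $c\in I_0(Y)\cap I_\infty(Y)$. By Lemma~\ref{lem:two}, $Y$ has a covering load $L$ with level $c$ at both ends. By Lemma~\ref{lem:merge}, $[1,Y]\to L\to[v,cv]$. Lemma~\ref{lem:net} provides the network.
\end{IEEEproof}

\section{Proof of Theorem~2}

\subsection{A Preliminary Lemma}

\begin{lemma}\label{lem:halves}
Every lossy $Y$ is a sum of lossy functions $Y_1$ and $Y_2$ such that $P_{Y_1}=P_Y/(1+x^2)$, $P_{Y_2}=x^2P_Y/(1+x^2)$, and each $Y_m$ has a load consisting of one pair $(c_m,v_m)$.
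\end{lemma}
\begin{IEEEproof}
Put $x=-s^2$ in $x^2P_Y/(1+x^2)$. The result is an even function with no pole on the imaginary axis. By partial fractions, it equals $(Y_2+Y_{2*})/2$ for a proper $Y_2$ whose poles lie in $\operatorname{Re}s<0$. Then $Y_2$ is lossy. So is $Y_1=Y-Y_2$, because it has the imaginary poles and residues of $Y$, no pole in $\operatorname{Re}s>0$, and the stated real part.

At $\infty$, one has $P_{Y_1}=O(x^{-2})$, and $Y_1$ has at most a simple zero. Hence $P_{Y_1}(\infty)=P_{1/Y_1}(\infty)=0$, that is, $I_\infty(Y_1)=(0,\infty)$. Likewise, $I_0(Y_2)=(0,\infty)$. Choose $c_1\in I_0(Y_1)$ and $c_2\in I_\infty(Y_2)$, and apply Lemmas~\ref{lem:two} and \ref{lem:merge}.
\end{IEEEproof}

\subsection{Main Proof}

\textit{Theorem~2:}
Let $Y$ be a lossy positive-real function, and allow any number of springs and inerters.
\begin{enumerate}
\item The least number of dampers in a realization without levers is one if \eqref{eq:main} holds, and two otherwise.
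\item The least number of levers in a realization with one damper is zero if \eqref{eq:main} holds, and one otherwise.
\end{enumerate}

\begin{IEEEproof}
In view of Theorem~1, only the upper bounds of two dampers and of one lever are needed. Lemma~\ref{lem:halves} gives
\[
[1,Y]\to[v_1,c_1v_1]+[v_2,c_2v_2],
\]
which proves the first bound.

For the second, let $r=\sqrt{c_1/c_2}$. Place a lever of ratio $r$ with one port at the nodes $\pm v_1/2$ and the other at $\pm rv_1/2$. It can absorb the force distribution $[v_1,c_1v_1]-[rv_1,c_2rv_1]$. What remains is the load with the pairs $(c_2,rv_1)$ and $(c_2,v_2)$. Its weights satisfy
\[
c_2w_1=\frac1{1+x^2},\qquad c_2w_2=\frac{x^2}{1+x^2}.
\]
This load is covering and has level $c_2$ at both ends, so Lemma~\ref{lem:merge} reduces it to one damper. The network is assembled as in Lemma~\ref{lem:net}, whose proof remains valid because a lever is reciprocal.
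\end{IEEEproof}

\section{Proof of Theorem~3}

The construction for Theorem~1 is finite, but no attempt has been made to keep it small. This section shows that no construction can have a size that depends only on the degree.

\subsection{A Preliminary Lemma}

\begin{lemma}\label{lem:zeros}
Let a network with one damper, $q$ inerters, and no levers realize a lossy $Y$. Then the relative velocity $v$ of the damper at unit port velocity has no pole, and at most $q$ zeros, in $\operatorname{Re}s>0$.
\end{lemma}
\begin{IEEEproof}
For $\operatorname{Re}s>0$, the balance of complex power gives $c|v(s)|^2\le\operatorname{Re}Y(s)$, where $c$ is the damping coefficient. This excludes poles.

Assume that the network is connected, fix the terminal velocities at $1$ and $0$, and multiply all admittances by $s$. If $z$ is the vector of internal velocities, the network equations take the form
\[
Mz+m+cs\,v\,a=0,\qquad a^Tz+a_0-v=0 .
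\]
Here $a$ and $a_0$ are constant and describe the incidence of the damper. The matrix $[M\ \ m]$ is a constant matrix plus $s^2$ times a constant matrix of rank at most $q$. By Cramer's rule,
\[
v\,\det(M+cs\,aa^T)=\det\begin{bmatrix}M&m\\a^T&a_0\end{bmatrix}.
\]
The left-hand side is nonzero, since $Y$ is lossy and the network is connected. The right-hand side is a polynomial in $s^2$ of degree at most $q$. It therefore has at most $q$ zeros in $\operatorname{Re}s>0$.
\end{IEEEproof}

\subsection{Main Proof}

\textit{Theorem~3:}
Let a lossy $Y$ be realized with one damper $c$, $q$ inerters, any number of springs, and no levers. Let $v_0$ satisfy $|v_0|^2=P_Y/c$, have no zero or pole in $\operatorname{Re}s>0$, and be positive on $(0,\infty)$. Then
\begin{equation}\label{eq:lower}
q\ge\frac2{\pi^2}\int_0^\infty\max\{0,\ln v_0(\sigma)\}\,\frac{d\sigma}\sigma .
\end{equation}
In particular, for $\Lambda>1$, the biquadratic admittance
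\[
Y_\Lambda=\frac{s^2+4\Lambda s+1}{s^2+\Lambda s+1}
\]
is realizable with one damper and no levers, and every such realization has at least $(\ln\Lambda)/9$ inerters.

\begin{IEEEproof}
By Lemmas~\ref{lem:gain} and \ref{lem:zeros}, $v=\pm Hv_0$ for an all-pass $H$ of degree at most $q$. Both $|H(\sigma)|$ and $|v(\sigma)|$ are at most $1$ for $\sigma>0$. So $\max\{0,\ln v_0(\sigma)\}\le-\ln|H(\sigma)|$. Each zero $\zeta$ of $H$ contributes
\[
\int_0^\infty\ln\Big|\frac{\sigma+\bar\zeta}{\sigma-\zeta}\Big|\frac{d\sigma}\sigma
\le\int_0^\infty\ln\Big|\frac{\sigma+|\zeta|}{\sigma-|\zeta|}\Big|\frac{d\sigma}\sigma=\frac{\pi^2}2
\]
to the integral of $-\ln|H(\sigma)|$. This proves \eqref{eq:lower}.

The function $Y_\Lambda=1+3\Lambda s/(s^2+\Lambda s+1)$ is lossy, and $Y_\Lambda(0)=Y_\Lambda(\infty)=1$. By Theorem~1, it is realizable with one damper, and necessarily $c=1$. One finds $v_0=(s^2+2\Lambda s+1)/(s^2+\Lambda s+1)$. For $1/\Lambda\le\sigma\le\Lambda$, one has $\sigma+1/\sigma\le2\Lambda$, and hence $v_0(\sigma)\ge4/3$. Therefore $q\ge(4/\pi^2)\ln(4/3)\ln\Lambda\ge(\ln\Lambda)/9$.
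\end{IEEEproof}

With two dampers, the same $Y_\Lambda$ needs only one spring and one inerter.

\section{Realizability Conditions in Terms of the Coefficients}\label{sec:coef}

The main class of admittances in \cite{CWZC15,Supp} has the form
\begin{equation}\label{eq:quartic}
Y(s)=\frac{\alpha_3s^3+\alpha_2s^2+\alpha_1s+\alpha_0}{s^4+\beta_3s^3+\beta_2s^2+\beta_1s}.
\end{equation}

\begin{theorem}\label{thm:coef}
A lossy positive-real function \eqref{eq:quartic} with $\beta_1>0$ is realizable with one damper, any number of springs and inerters, and no levers, if and only if
\begin{equation}\label{eq:coef}
(\alpha_3\beta_3-\alpha_2)(\alpha_1\beta_1-\alpha_0\beta_2)\le\alpha_3^2\beta_1^2 .
\end{equation}
\end{theorem}
\begin{IEEEproof}
The zero of $Y$ at $\infty$ is simple, so $\alpha_3>0$. Expansion at the two ends gives
\[
P_Y(0)=\frac{\alpha_1\beta_1-\alpha_0\beta_2}{\beta_1^2},\qquad P_Y(\infty)=0,\qquad P_Z(\infty)=\frac{\alpha_3\beta_3-\alpha_2}{\alpha_3^2}.
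\]
Since $P_Y(0)P_Z(0)\le1$ always holds, \eqref{eq:main} reduces to \eqref{eq:coef}.
\end{IEEEproof}

In \cite{Supp}, the coefficients are the principal minors of a non-negative definite matrix
\[
G=\begin{bmatrix}G_1&G_4&G_5\\G_4&G_2&G_6\\G_5&G_6&G_3\end{bmatrix}.
\]
Specifically, $\alpha_3=G_1$, $\beta_3=G_2$, $\beta_2=G_3$, $\alpha_2=G_1G_2-G_4^2$, $\alpha_1=G_1G_3-G_5^2$, $\beta_1=G_2G_3-G_6^2$, and $\alpha_0=\det G$. The left-hand side of \eqref{eq:coef} is then $G_4^2(G_3G_4-G_5G_6)^2$, and the condition becomes
\[
0\le\lambda_2\le2\alpha_3\beta_1,\qquad \lambda_2=G_1G_2G_3+G_4G_5G_6-G_1G_6^2-G_3G_4^2 .
\]
The surface $\lambda_2=0$ is one of the boundaries of the one-inerter region in \cite[Section~V]{Supp}, where it corresponds to a three-spring configuration. Theorem~\ref{thm:coef} shows that, with one damper and no levers, no number of additional inerters can cross it.

Other parts of the boundary can be crossed. For $G_1=G_2=G_3=1$, $G_4=G_5=5/6$, and $G_6=1/2$, the matrix $G$ is positive definite, and
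\[
Y(s)=\frac{36s^3+11s^2+11s+2}{36s^4+36s^3+36s^2+27s}.
\]
This function has degree four, and no minor of $G$ vanishes. Moreover, $G_4G_5G_6>0$, $G_1<G_4G_5/G_6$, $G_2>G_4G_6/G_5$, $G_3>G_5G_6/G_4$, and
\[
G_1G_2G_3+G_4G_5G_6-G_3G_4^2-G_2G_5^2=-1/24 .
\]
By \cite[Theorems~V.1--V.3]{Supp}, it has no lever-free realization with one damper and one inerter. By Theorem~1, it has one with a single damper $c$ and more inerters exactly when $25/81\le c\le36/25$.

Finally, the obstruction in \eqref{eq:main} disappears under a small perturbation. Let $Y$ be lossy and $X=s+1/s$. For every $\varepsilon>0$, the function
\[
Y_\varepsilon=\big((Y+\varepsilon X)^{-1}+\varepsilon X\big)^{-1}
\]
has $I_0(Y_\varepsilon)=I_\infty(Y_\varepsilon)=(0,\infty)$. It is therefore realizable without levers by one damper of any prescribed coefficient. As $\varepsilon\to0$, it converges to $Y$ uniformly on every compact set that avoids $0$ and the poles of $Y$.

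\begin{thebibliography}{99}

\bibitem{Smi02} M.~C. Smith, ``Synthesis of mechanical networks: The inerter,'' \emph{IEEE Trans. Autom. Control}, vol.~47, no.~10, pp.~1648--1662, 2002.

\bibitem{CS09} M.~Z.~Q. Chen and M.~C. Smith, ``Restricted complexity network realizations for passive mechanical control,'' \emph{IEEE Trans. Autom. Control}, vol.~54, no.~10, pp.~2290--2301, 2009.

\bibitem{CWZC15} M.~Z.~Q. Chen, K. Wang, Y. Zou, and G. Chen, ``Realization of three-port spring networks with inerter for effective mechanical control,'' \emph{IEEE Trans. Autom. Control}, vol.~60, no.~10, pp.~2722--2727, 2015.

\bibitem{Supp} M.~Z.~Q. Chen, K. Wang, Y. Zou, and G. Chen, ``Supplementary material to: Realization of three-port spring networks with inerter for effective mechanical control,'' arXiv:1510.06936, 2015.

\bibitem{Dar39} S. Darlington, ``Synthesis of reactance 4-poles which produce prescribed insertion loss characteristics,'' \emph{J. Math. Phys.}, vol.~18, pp.~257--353, 1939.

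\bibitem{BD49} R. Bott and R.~J. Duffin, ``Impedance synthesis without use of transformers,'' \emph{J. Appl. Phys.}, vol.~20, no.~8, p.~816, 1949.

\bibitem{Hug17} T.~H. Hughes, ``Why RLC realizations of certain impedances need many more energy storage elements than expected,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~9, pp.~4333--4346, 2017.

\bibitem{Fia79} A.~D. Fialkow, ``Inductance, capacitance networks terminated in resistance,'' \emph{IEEE Trans. Circuits Syst.}, vol.~26, 1979.

\bibitem{Fos24} R.~M. Foster, ``A reactance theorem,'' \emph{Bell Syst. Tech. J.}, vol.~3, no.~2, pp.~259--267, 1924.

\bibitem{Tal55} A. Talbot, ``Some fundamental properties of networks without mutual inductance,'' \emph{Proc. IEE, Part C}, vol.~102, 1955.

\bibitem{Ric47} P.~I. Richards, ``A special class of functions with positive real part in a half-plane,'' \emph{Duke Math. J.}, vol.~14, pp.~777--786, 1947.

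\bibitem{Miy55} F. Miyata, ``A new system of two-terminal synthesis,'' \emph{IRE Trans. Circuit Theory}, vol.~2, 1955.

\bibitem{Zob28} O.~J. Zobel, ``Distortion correction in electrical circuits with constant resistance recurrent networks,'' \emph{Bell Syst. Tech. J.}, vol.~7, pp.~438--534, 1928.

\bibitem{Nor37} E.~L. Norton, ``Constant resistance networks with applications to filter groups,'' \emph{Bell Syst. Tech. J.}, vol.~16, pp.~178--193, 1937.

\bibitem{LY99} E.~H. Lieb and J. Yngvason, ``The physics and mathematics of the second law of thermodynamics,'' \emph{Phys. Rep.}, vol.~310, pp.~1--96, 1999.

\bibitem{Fri17} T. Fritz, ``Resource convertibility and ordered commutative monoids,'' \emph{Math. Struct. Comput. Sci.}, vol.~27, pp.~850--938, 2017.

\bibitem{Gui57} E.~A. Guillemin, \emph{Synthesis of Passive Networks}. New York: Wiley, 1957.

\end{thebibliography}

\end{document}
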